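# An Avalanche Threshold for the Gauge of Iterated Outlier Deletion and Forward Selection in Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search algorithms are calibrated by their gauge: testing $N$ irrelevant items with cut-off $c$ and level $\gamma$ should give about $\lambda=N\gamma$ false detections. This paper finds when that calibration survives iteration in Gaussian designs with $\nu$ residual degrees of freedom. Let $\gamma\to0$, $\lambda\ge\log^2N$ and $\lambda c^4/\nu\to\theta<\infty$. If $\theta<2$, the number of false detections stays of order $\lambda$ through all iterations, and their partial $R^2$ tends to zero. If $\theta>2$, they use up almost all the degrees of freedom, and their partial $R^2$ tends to one. The threshold is the same for every rule that chooses among the significant items from the statistics seen so far and never reverses a choice. It is proved for forward selection among independent Gaussian noise regressors, and for deleting observations from a clean regression with Gaussian errors and regressors, sample size $n$ and $\nu\le n^{2/5}$. For $\nu\le n^{1/8}$ it also holds for iterated Robustified Least Squares, which allows readmission. In the same regression model, with $\lambda$ fixed and $\nu\to\infty$, the Poisson approximation to the gauge of that algorithm holds at every iteration if and only if $\nu/\log^2n\to\infty$.

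**Keywords:** Gauge, Robustified Least Squares, forward selection, many regressors, Poisson approximation, Ornstein–Uhlenbeck process, phase transition.

## 1 Introduction

Many empirical models are found by repeating two operations. A large number of items are tested, and the model is refitted after acting on the significant ones. The items are observations in outlier detection and candidate regressors in model selection. Since deleting an observation amounts to adding an impulse indicator, the two problems have the same algebra.

The usual measure of the cost of such a search is the gauge, the rate at which irrelevant items are selected. It goes back to Hoover and Perez (1999) and Hendry and Santos (2010). Hendry and Doornik (2014) argue that a large search is cheap if the significance level is small, because the gauge is close to that level. For outlier detection, Johansen and Nielsen (2016) gave normal and Poisson approximations to the gauge. Jiao (2015) and Jiao and Nielsen (2017) showed that the Poisson approximation holds at every iteration of the 1-step Huber-skip M-estimator. Jiao (2026) studies the iteration with instrumental variables. These asymptotic results hold the number of regressors fixed, so a refit hardly moves the remaining test statistics.

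Less is known when degrees of freedom are scarce relative to the number of items. Freedman (1983) showed that one round of screening can produce a spurious fit, and Fan, Guo and Hao (2012) studied the resulting bias in variance estimates. El Karoui et al. (2013) treated convex M-estimators with many regressors. Su (2018) located the first false selection of sequential procedures. Closest to this paper, Donoho et al. (2012) analysed stagewise thresholding in Gaussian designs for a fixed number of stages. To our knowledge, none of this work determines when a search that runs until nothing is significant keeps its gauge.

The purpose of this paper is to answer that question for Gaussian designs. Let $\lambda$ be the nominal number of false detections, $c$ the cut-off and $\nu$ the initial residual degrees of freedom. For small significance levels, and under the growth conditions of Assumption 3.1, there is a sharp threshold at
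$$\nu=\tfrac12\lambda c^4 .$$
With more degrees of freedom, the gauge is at most an explicit multiple of the nominal level and the spurious fit is negligible. With fewer, false detections trigger further ones until the model is almost saturated. At the threshold $\lambda/\nu\to0$, and any fixed number of iterations gives a negligible fit. The avalanche can therefore only be seen by following the search to its end.

A second result concerns fixed $\lambda$, the setting of Jiao's Poisson theorem. With $n$ observations, Gaussian errors, $d$ Gaussian regressors and $n-d\to\infty$, the conclusion of that theorem for Robustified Least Squares holds exactly when $(n-d)/\log^2n\to\infty$.

The argument represents the test statistics as independent Ornstein–Uhlenbeck particles, observed on a clock that the search itself advances. The representation uses sequential Gaussian conditioning, as in Donoho et al. (2012), Bolthausen (2014) and Joseph and Barron (2014). Near the cut-off the particles behave as described by Pickands (1969) and Brown and Resnick (1977). Feedback through boundary crossings is known to cause blow-ups in other particle systems; see Hambly, Ledger and Søjmark (2019). The difficulty here is that the search inspects the particles only at discrete times of its own making, and so misses crossings. We handle this by counting backwards from a hypothetical stopping time, which gives one threshold for all selection rules.

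Models and algorithms are described in §2. The threshold is stated in §3 and the Poisson result in §4. The particle system is presented in §5, and §6 concludes. Appendices A and B collect tools, Appendix C proves the results of §5, and Appendix D proves the main theorems.

## 2 Models and search algorithms

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. There are $N$ items and a cut-off $c$. The nominal level and the nominal number of false detections are
$$\gamma=2\Phi(-c),\qquad \lambda=N\gamma .$$
Limits are taken as $N\to\infty$, and *with high probability* means with probability tending to one. The symbol $|\cdot|$ denotes both Euclidean length and the size of a set.

### 2.1 Models

**Model A (outlier detection).** Let
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n .$$
The $x_i$ are independent $\mathrm N_d(0,\Sigma)$ with any positive definite $\Sigma$. The $\varepsilon_i$ are independent $\mathrm N(0,\sigma^2)$ and independent of the regressors. The items are the observations, so $N=n$, and we put $\nu=n-d$.

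At step $m$ a set $S_m$ of observations is excluded. Let $\widehat\beta_m$ be the least squares estimator from the other observations. Let $r_m$ be its residual vector, with zeros in the positions $S_m$. The statistics are
$$T_i^{(m)}=\frac{y_i-x_i'\widehat\beta_m}{\widehat\sigma_m},\qquad \widehat\sigma_m^2=\frac{|r_m|^2}{\varsigma_m^2(n-|S_m|)} .\tag{2.1}$$
Here $\varsigma_0=1$, and $\varsigma_m^2=1-2c\varphi(c)/(1-\gamma)$ for $m\ge1$ is the usual truncation correction. As in Jiao (2015), the divisor is the number of retained observations. This scales the retained residuals correctly however large $d$ is.

**Model B (variable selection).** A response $y$ is regressed on some variables that are always included. This leaves $\nu$ degrees of freedom and a residual $r_0\ne0$. Nothing else is assumed about these data. The items are candidate regressors $g_1,\dots,g_N$, which are independent standard normal vectors, independent of the response and the included variables.

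At step $m$ the candidates in $S_m$ have been added, and $r_m$ is the residual. For $i\notin S_m$, the statistic $T_i^{(m)}$ is the ordinary $t$-ratio of $g_i$ when it is added to the current regression.

### 2.2 The algorithms

The first algorithm is the iterated 1-step Huber-skip M-estimator started from full sample least squares.

**Algorithm 2.1. *Robustified Least Squares*** *(Model A).*

1. *Put $S_0=\emptyset$ and $m=0$.*
2. *Compute (2.1) for all observations and put $S_{m+1}=\{i:|T_i^{(m)}|>c\}$.*
3. *Increase $m$ by one and return to 2.*

The second is a family of searches in which a selection is final.

**Algorithm 2.2. *Expanding search*** *(Model A or B).*

1. *Put $S_0=\emptyset$ and $m=0$.*
2. *Compute $T_i^{(m)}$ for $i\notin S_m$. Call $i$ significant if $|T_i^{(m)}|>c$.*
3. *If no item is significant, put $D_m=\emptyset$ and stop. Otherwise choose a non-empty set $D_m$ of significant items, as any measurable function of the statistics computed so far.*
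4. *Put $S_{m+1}=S_m\cup D_m$, increase $m$ by one and return to 2.*

Choosing the largest absolute statistic gives forward stepwise regression in Model B, and repeated deletion of the largest residual in Model A. Choosing all significant items will be called the *batch rule*.

In both algorithms the sequence $S_m$ is held constant once the search stops or $|S_m|\ge\nu-1$. The sample gauge at iteration $m$ is $\widehat\gamma^{(m)}=|S_{m+1}|/N$. The whole search is summarised by
$$K=\sup_m|S_m|,\qquad R^2=1-\inf_m\frac{|r_m|^2}{|r_0|^2}.$$
For an expanding search, these are the final number of false detections and their partial coefficient of determination.

## 3 A threshold for the gauge

### 3.1 Assumptions

**Assumption 3.1.** *Suppose $\gamma\to0$, $\lambda\ge\log^2N$ and*
$$\lambda c^4/\nu\to\theta\in[0,\infty).$$
*Suppose also that one of the following cases applies:*

*(a) Algorithm 2.2 is used in Model B;*

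*(b) Algorithm 2.2 is used in Model A, and $\nu\le n^{2/5}$;*

*(c) Algorithm 2.1 is used in Model A, and $\nu\le n^{1/8}$.*

The assumption implies $c\to\infty$, $c^2\le2\log N$ and $\lambda=\mathrm o(\nu)$. In case (a) the level may tend to zero arbitrarily slowly. The bounds on $\nu$ in (b) and (c) come from the proofs and are not claimed to be sharp.

### 3.2 The threshold result

Let $W$ be a Brownian motion with drift $-1/2$, unit variance and $W(0)=0$. For a compact set $A\subset[0,\infty)$ put $H(A)=\mathrm E\sup_{t\in A}e^{W(t)}$, and write $H(t)$ for $H([0,t])$. The reflection principle gives
$$H(t)=(2+t/2)\,\Phi(\sqrt t/2)+\sqrt t\,\varphi(\sqrt t/2).$$
This function is concave, with $H(0)=1$, and $H(t)-t/2$ increases to $2$. So for $\theta<2$ the equation $t=\theta H(t)$ has a unique root $t_\theta$, and $H(t_\theta)\le4/(2-\theta)$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds.*

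*(i) If $\theta<2$, then*
$$1-\mathrm{o_P}(1)\le K/\lambda\le H(t_\theta)+\mathrm{o_P}(1),\qquad R^2\xrightarrow{\mathrm P}0 .$$

*(ii) If $\theta>2$, then*
$$K/\nu\ge1-\mathrm{o_P}(1),\qquad R^2\xrightarrow{\mathrm P}1 .$$

For $\theta=0$ the theorem gives $K/\lambda\to1$ in probability, so the nominal calibration is right. For $\theta>2$ it is wrong by a factor of about $c^4/\theta$. No choice of rule in Algorithm 2.2 moves the threshold.

The constant has a simple interpretation. One selection reduces the logarithm of the residual sum of squares by about $c^2/\nu$, and it rotates the residual vector. Per unit of this reduction, about $\lambda c^2/2$ new items reach the cut-off. Each false detection thus produces about $\theta/2$ others.

For the batch rule, the gauge can be found at each iteration. Define $\tau_0=0$ and
$$G_m=H(\{\tau_0,\dots,\tau_m\}),\qquad \tau_{m+1}=\theta G_m .$$

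**Theorem 3.2.** *Suppose Assumption 3.1 holds with $\theta>0$, and that the batch rule is used in cases (a) and (b). Then for every fixed $m\ge0$,*
$$\widehat\gamma^{(m)}/\gamma\xrightarrow{\mathrm P}G_m,\qquad c^2\big(1-|r_m|^2/|r_0|^2\big)\xrightarrow{\mathrm P}\tau_m .$$

In particular, $G_0=1$ and $G_1=2\Phi(\sqrt\theta/2)>1$. The first round is correctly calibrated for every $\theta$, whereas the second is correctly calibrated only for $\theta=0$. Table 1 gives some values.

| $\theta$ | 0 | 0.2 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|---|
| $G_1$ | 1 | 1.18 | 1.28 | 1.38 | 1.46 |
| $H(t_\theta)$ | 1 | 1.52 | 2.12 | 3.67 | 7.90 |

Table 1: The limiting ratio of gauge to nominal level after one refit with the batch rule, and the upper bound over all iterations and rules.

## 4 Poisson approximation to the gauge

### 4.1 Background

Now choose $c$ so that $\lambda$ is fixed, which gives $c^2\sim2\log n$. For a fixed number of regressors, Jiao (2015, Theorem 4.2) shows that $n\widehat\gamma^{(m)}$ is asymptotically Poisson$(\lambda)$ at every iteration of Algorithm 2.1. That theorem allows non-normal errors and dynamic regressors. The next result is confined to Model A, but lets the dimension be almost as large as the sample.

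### 4.2 The range of the approximation

**Theorem 4.1.** *Consider Algorithm 2.1 in Model A. Let $\lambda>0$ be fixed and $\nu=n-d\to\infty$.*

*(i) If $c^4/\nu\to\alpha\in[0,\infty]$, then*
$$(n\widehat\gamma^{(0)},\,n\widehat\gamma^{(1)})\xrightarrow{\mathrm D}(P_1,\,P_1+P_2).$$
*Here $P_1$ is Poisson$(\lambda)$. Given $P_1$, the variable $P_2$ is Poisson with mean $\lambda\{2\Phi(\sqrt{\alpha P_1}/2)-1\}$, where $\infty\cdot0=0$.*

*(ii) If $\nu/\log^2n\to\infty$, then with high probability $S_m=S_1$ for all $m\ge1$.*

*(iii) The convergence $n\widehat\gamma^{(m)}\xrightarrow{\mathrm D}\mathrm{Poisson}(\lambda)$ holds for every $m$ if and only if $\nu/\log^2n\to\infty$.*

The approximation thus holds whenever $d/n$ converges to a number below one, and well beyond that range. The law of $\widehat\gamma^{(0)}$ does not depend on $d$, so the failure in (iii) is caused entirely by iteration.

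## 5 An auxiliary particle system

Let $Z$ be the stationary Gaussian process with mean zero and covariance $e^{-|t-u|/2}$. This is the Ornstein–Uhlenbeck process with drift $-Z/2$ and unit diffusion coefficient. For an expanding search, define
$$t_m=\log\frac{|r_0|^2}{|r_m|^2},\qquad \nu_m=\nu-|S_m|,\qquad Q_m=\sum_{i\in D_m}(T_i^{(m)})^2 .$$
We call $t_m$ the clock. Fix $\delta\in(0,1/2)$, and let $M$ be the last step carried out with $|S_M|\le(1-\delta)\nu$. Thus either no item is significant at step $M$, or $|S_{M+1}|>(1-\delta)\nu$. Constants $C$ may depend on $\delta$ and $\theta$.

**Theorem 5.1.** *Suppose Assumption 3.1 holds in case (a) or (b). On an extension of the probability space there are independent copies $Z_1,\dots,Z_N$ of $Z$ with the following properties.*

*(i) With high probability $t_M\le c^3$ and, uniformly in $m\le M$,*
$$|D_m|\le2\lambda,\qquad \max_{i\notin S_m}|T_i^{(m)}-Z_i(t_m)|=\mathrm o(1/c).\tag{5.1}$$
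*In Model A the maximum is at most $\epsilon_n=C\nu n^{-1/2}\log n$.*

*(ii) With high probability, uniformly in $m<M$,*
$$e^{t_{m+1}-t_m}-1=\{1+\mathrm o(1)\}\frac{Q_m}{\nu_m},\qquad \sum_{l\le m}Q_l\le\{1+\mathrm o(1)\}c^2|S_{m+1}|+\lambda .\tag{5.2}$$

*(iii) Condition on the data and on the values $Z_i(t_l)$ for $i\in D_l$, $l<M$. Then the variables $Z_i(t_M)$, $i\in S_M$, are independent and normal. For $i\in D_l$ the variance is $1-e^{-(t_M-t_l)}$.*

Part (iii) says that a particle keeps moving after its item is selected, and that the search knows nothing about this motion. The next result transfers the analysis to Robustified Least Squares.

**Theorem 5.2.** *Suppose Assumption 3.1 holds in case (c). With high probability, Algorithm 2.1 produces the same sets $S_0,\dots,S_{M+1}$ as Algorithm 2.2 with the batch rule.*

## 6 Conclusion

In the Gaussian models studied here, the significance level alone does not control the gauge of an iterated search. Under Assumption 3.1 the relevant quantity is $\lambda c^4/\nu$. The nominal gauge is right when this tends to zero, and the model is saturated with noise when its limit exceeds two.

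The critical value $\theta=2$ is not covered. Below it, the final gauge is bounded but its limit is not identified. The results are first order approximations, and their finite sample accuracy has not been examined.

Other designs and algorithms also remain open. The proofs use rotation invariance, so they do not extend directly to lagged regressors in Model A or correlated candidates in Model B. Split-half Impulse Indicator Saturation is undefined when $d>n/2$. Finally, Algorithm 2.2 has no backward elimination by $t$-tests. It would be useful to know how far such steps, which are part of general-to-specific modelling, protect against the avalanche.

## A Some Gaussian extreme value results

**Lemma A.1.** *(Pickands, 1969; Hüsler and Reiss, 1989.) Let $c\to\infty$ and fix $x\in\mathbb R$. For $A=[0,t]$,*
$$\gamma^{-1}\,\mathrm P\Big\{\sup_{u\in A}|Z(u/c^2)|>c+x/c\Big\}\to e^{-x}H(A).$$
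*The limit also holds for a finite set $A$ containing zero, and when the points on the left are replaced by sequences converging to them.*

The cited results are one-sided. The two-sided form follows because crossing both barriers requires an oscillation larger than $c$ in time $\mathrm O(c^{-2})$, which has probability $\mathrm o(\gamma)$. Covering $[0,t]$ by intervals of length $z^{-2}$ gives
$$\mathrm P\Big\{\sup_{u\le t}|Z(u)|>z\Big\}\le Ctze^{-z^2/2},\qquad t,z\ge1.\tag{A.1}$$

The next lemma counts particles that are just beyond the cut-off and have arrived there only recently. For $s>0$ and $0<\eta<h$, let $E(t)$ be the event
$$c+\eta/c<|Z(t)|\le c+h/c,\qquad |Z(u)|\le c-\eta/c\ \text{ for all }0\le u\le t-s/c^2 .$$
Put
$$I(s,\eta,h)=\int_\eta^he^{-x}\,\mathrm E\big(1-e^{x+\eta+W(s)}\big)_+\,dx .$$

**Lemma A.2.** $\displaystyle\liminf_{c\to\infty}\ \inf_{0\le t\le c^3}\gamma^{-1}\mathrm P\{E(t)\}\ge I(s,\eta,h)$.

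**Proof.** By reversibility and symmetry, $\mathrm P\{E(t)\}$ is at least
$$\int_\eta^h\frac2c\,\varphi(c+x/c)\,\mathrm P\big\{|Z(u)|\le c-\eta/c\text{ on }[s/c^2,c^3]\ \big|\ Z(0)=c+x/c\big\}\,dx .$$
The density factor is asymptotic to $\gamma e^{-x}$. Under the conditioning, $c\{Z(s/c^2)-c\}$ converges in law to $x+W(s)$.

The scale function of $Z$ is $\int_0^ze^{v^2/2}dv\sim e^{z^2/2}/z$. So from $c+x'/c$ with $x'<-\eta$, the process reaches zero before $c-\eta/c$ with probability tending to $1-e^{x'+\eta}$.

Started from zero, it stays within $\pm(c-\eta/c)$ for time $c^3$ with probability tending to one. Indeed, by the inequality of Anderson (1955) this probability is at least the stationary one, to which (A.1) applies. The strong Markov property and Fatou's lemma finish the proof. ■

**Lemma A.3.** *Let $Z_1,\dots,Z_N$ be independent copies of $Z$, with $c\to\infty$ and $\lambda\ge\log^2N$. Fix $x,s,\eta,h$.*

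*(i) Put $Z_i^*=\sup_{t\le c^3}|Z_i(t)|$. Then $\max_iZ_i^*\le3\sqrt{\log N}$ with high probability, and $\sum_i\{Z_i^{*2}-(c+1)^2\}_+=\mathrm{o_P}(\lambda)$.*

*(ii) Uniformly in $t\le c^3$, the number of $i$ with $|Z_i(t)|>c+x/c$ is $\lambda\{e^{-x}+\mathrm{o_P}(1)\}$.*

*(iii) For $A$ as in Lemma A.1, the number of $i$ with $\sup_{u\in A}|Z_i(u/c^2)|>c+x/c$ is $\lambda\{e^{-x}H(A)+\mathrm{o_P}(1)\}$. The points of a finite $A$ may be replaced by random points converging to them in probability.*

*(iv) Uniformly in $t\le c^3$, the number of paths in $E(t)$ is at least $\lambda\{I(s,\eta,h)-\mathrm{o_P}(1)\}$.*

**Proof.** Part (i) follows from (A.1), since the sum has mean at most $CNc^4e^{-(c+1)^2/2}=\mathrm o(\lambda)$.

For the other parts, take a grid of mesh $1/N$. All $N$ paths oscillate by $\mathrm{O_P}(\sqrt{\log N/N})=\mathrm{o_P}(1/c)$ between adjacent grid points in the relevant range. On the grid there are polynomially many counts, each binomial with mean $\mathrm O(\lambda)$. Since $\lambda/\log N\to\infty$, Bernstein's inequality puts all of them within $\mathrm{o_P}(\lambda)$ of their means.

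Lemmas A.1 and A.2 control the means. Their limits are continuous in $x$, $\eta$ and $h$, so an arbitrarily small change in these parameters absorbs the rounding of times. ■

We also use the following bound from Davidson and Szarek (2001, Theorem II.13). For a $p\times k$ standard normal matrix with $k\le p$,
$$\mathrm P\big(\text{all singular values are within }\sqrt k+x\text{ of }\sqrt p\,\big)\ge1-2e^{-x^2/2}.\tag{A.2}$$

## B The geometry of one step

Consider an expanding search, and put $g_i=\sqrt n\,e_i$ in Model A, where $e_i$ is the $i$-th unit vector. In both models, let $F_m$ be the orthogonal complement of the permanent regressors and the vectors $g_i$, $i\in S_m$. Then $r_m$ is the projection of $y$ on $F_m$. Almost surely $\dim F_m=\nu_m$ and $r_m\ne0$ whenever $|S_m|<\nu$. Define
$$u_m=r_m/|r_m|,\qquad L_m=F_m\cap y^\perp,\qquad a_i^{(m)}=g_i'u_m .$$
The spaces $L_m$ decrease, and $L_m$ is the orthogonal complement of $u_m$ in $F_m$. Hence $L_m$ is orthogonal to $u_0,\dots,u_m$.

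Let $b_i$ be the projection of $g_i$ on $L_m$. Write $D=D_m$, let $B$ have the columns $b_i$, $i\in D$, and let $a_D$ have the entries $a_i^{(m)}$, $i\in D$.

**Lemma B.1.** *Suppose $D\neq\emptyset$ and $|S_{m+1}|<\nu$. Put $\kappa_m=a_D'(B'B)^{-1}a_D$ and $\rho_m=(1+\kappa_m)^{-1/2}$. There is a unit vector $q_m\in L_m$ such that*
$$u_{m+1}=\rho_mu_m+(1-\rho_m^2)^{1/2}q_m,\qquad e^{t_{m+1}-t_m}=1+\kappa_m .$$

**Proof.** The space $L_{m+1}$ is the orthogonal complement in $L_m$ of the columns of $B$. Comparing dimensions shows that $B$ has full column rank.

Let $v=B(B'B)^{-1}a_D$. Then $v\in L_m$, $|v|^2=\kappa_m$ and $u_m-v\in F_{m+1}$. Any $f\in F_{m+1}$ satisfies $B'f=-(f'u_m)a_D$, so that $f'(u_m-v)=(1+\kappa_m)f'u_m$. The projection of $u_m$ on $F_{m+1}$ is therefore $(u_m-v)/(1+\kappa_m)$. Take $q_m=-v/|v|$. ■

In Model A, let $V_m$ be the space of vectors that vanish on $S_m$ and are orthogonal to $u_0,\dots,u_m$. Let $V_m^+$ be its subspace of vectors that also vanish on $D_m$. Let $w_{m+1}$ be the direction of the component of $u_{m+1}$ in $V_m^+$. If that component is zero, draw the direction independently and uniformly.

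**Lemma B.2.** *In Model A, $u_0$ is uniform on the unit sphere. Given $u_0,\dots,u_m$, the space $L_m$ is a uniformly distributed subspace of $V_m$. Given also the component of $u_{m+1}$ orthogonal to $V_m^+$, which determines $\rho_m$, the vector $w_{m+1}$ is uniform on the unit sphere of $V_m^+$.*

**Proof.** The law of $(F_0,\varepsilon)$ is rotation invariant. This gives the statements on $u_0$ and $L_0$.

Suppose the statement on $L_m$ holds. The set $D_m$ is a function of $u_0,\dots,u_m$. An orthogonal transformation of $V_m^+$, extended by the identity, preserves $V_m$ and fixes $u_m$ and the $g_i$, $i\in D_m$. So the conditional law of $(u_{m+1},L_{m+1})$ is invariant under these transformations, which gives the statement on $w_{m+1}$.

Given $u_{m+1}$ as well, the law of $L_{m+1}$ is invariant under those transformations that fix $u_{m+1}$. They form the orthogonal group of $V_{m+1}$. As $L_{m+1}\subset V_{m+1}$, it is uniformly distributed there. ■

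## C Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Auxiliary random variables are independent of the data and of each other, apart from degrees of freedom determined by the past.

1\. *Construction of the particles.* We will define a standard normal vector $\{Z_i(0)\}_{i\le N}$ and, for $m<M$, vectors $\xi_m$ that are standard normal given the past and $\rho_m$. For $i\in S_{m+1}$, the entry $\xi_{m,i}$ is taken from an auxiliary array used for nothing else. Put
$$Z_i(t_{m+1})=\rho_mZ_i(t_m)+(1-\rho_m^2)^{1/2}\xi_{m,i}.\tag{C.1}$$
Interpolate by independent Ornstein–Uhlenbeck bridges, and continue after $t_M$ with fresh noise.

By Lemma B.1, $\rho_m=e^{-(t_{m+1}-t_m)/2}$. Given the past and its own duration, each piece is thus an $N$-dimensional Ornstein–Uhlenbeck path started at the current position. There are at most $N$ pieces. Merging them from the last to the first by the Markov property shows that the $Z_i$ are independent copies of $Z$. Part (iii) holds by the choice of $\xi_{m,i}$ for selected items.

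Steps 2 and 3 construct the other entries of $\xi_m$. They show that, with high probability, the following hold for all $m\le M$ with $t_m\le c^3$:

- the approximation in (5.1), together with $T_i^{(m)}=\{1+\mathrm o(1)\}a_i^{(m)}$ for $i\notin S_m$;
- if $m<M$, the bound
$$\text{all singular values of }B\text{ are within }|D_m|^{1/2}+\mathrm o(\nu^{1/2})\text{ of }\nu_m^{1/2}.\tag{C.2}$$

2\. *Model B.* Condition on the response and the permanent regressors. Here
$$T_i^{(m)}=(\nu_m-1)^{1/2}a_i^{(m)}/|b_i| .$$
Let the past at step $m$ contain the spaces $F_l$ and all the values $a_i^{(l)}$ and lengths $|b_i|$ up to that step. Given the past, the directions $\omega_i=b_i/|b_i|$, $i\notin S_m$, are independent and uniform on the sphere of $L_m$.

This is clear for $m=0$. For the induction, first reveal $\omega_i$ for $i\in D_m$, which determines $L_{m+1}$, $q_m$ and $\rho_m$. For any other item, the new value of $a_i$ and the new length depend only on the component of $\omega_i$ orthogonal to $L_{m+1}$. Its direction within $L_{m+1}$ therefore remains uniform.

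To control the lengths, pass from $L_m$ to $L_{m+1}$ one dimension at a time, along subspaces fixed before $\omega_i$ is examined. A fall in dimension from $j$ to $j-1$ multiplies the squared length by a fresh Beta$\{(j-1)/2,1/2\}$ variable. Continue with auxiliary variables once $i$ is selected or the search ends. The initial squared length is $\chi^2_{\nu-1}$, so the squared length at each fixed dimension $j$ is $\chi^2_j$.

At step $m$, draw auxiliary variables $\chi_i$ with the $\chi_{\nu_m-1}$ law. The vectors $\chi_i\omega_i$ are then independent and standard normal in $L_m$. A union bound over items, steps and the at most $N+1$ relevant dimensions gives, with high probability,
$$\big||b_i|/\chi_i-1\big|+\big||b_i|/(\nu_m-1)^{1/2}-1\big|\le\epsilon:=C(\log N/\nu)^{1/2}.\tag{C.3}$$
Together with (A.2), this proves (C.2).

Put $Z_i(0)=a_i^{(0)}$ and $\xi_{m,i}=\chi_i\omega_i'q_m$ for $i\notin S_{m+1}$. Lemma B.1 and (C.1) give, for $i\notin S_m$,
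$$e^{t_m/2}\{a_i^{(m)}-Z_i(t_m)\}=\sum_{l<m}(e^{t_{l+1}}-e^{t_l})^{1/2}\zeta_{l,i},$$
where $\zeta_{l,i}=(|b_i|/\chi_i-1)\xi_{l,i}$, with the ratio evaluated at step $l$. Replace $\zeta_{l,i}$ by zero if its first factor exceeds $\epsilon$ in absolute value, or if $i\in S_{l+1}$. It is then conditionally symmetric and bounded by $\epsilon|\xi_{l,i}|$. So it is conditionally sub-Gaussian with variance proxy $\epsilon^2$.

The squared weights sum to less than $e^{t_m}$. By the exponential maximal inequality, the probability that the sum exceeds $xe^{j/2}$ in absolute value at some $m$ with $j\le t_m<j+1$ is at most $2\exp\{-x^2/(2e\epsilon^2)\}$. Take $x=C\epsilon\sqrt{\log N}$, and sum over $i$ and the integers $j\le c^3$. With (C.3) and Lemma A.3(i), this gives
$$|T_i^{(m)}-Z_i(t_m)|\le C\nu^{-1/2}\log N=\mathrm O(c^{-2}),$$
because $c^4\log^2N\le\lambda c^4=\mathrm O(\nu)$.

3\. *Model A.* Put $w_0=u_0$. The spaces $V_m^+$ have dimension at least $n-2\nu$. By Lemma B.2, with high probability all entries of all the $w_l$ are at most $C\sqrt{\log n/n}$ in absolute value.

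The space $V_m^\perp$ is spanned by the $e_i$, $i\in S_m$, and the orthonormal vectors $w_0,\dots,w_m$, omitting any that were drawn independently. Removing the coordinates in $S_m$ changes the Gram matrix of the $w_l$ by at most $C\nu^2\log n/n=\mathrm o(1)$ in norm. Hence the projection on $V_m^\perp$ has entries at most
$$\ell:=C\nu\log n/n$$
in absolute value, in the rows and columns outside $S_m$. The same holds for $(V_m^+)^\perp$ outside $S_{m+1}$.

Let $\Pi$ be the projection on $V_m$. Then $\|\Pi_{DD}-I\|\le\nu\ell=\mathrm o(1)$. By Lemma B.2, $L_m$ is distributed as the column space of $\Pi\Gamma$, where $\Gamma$ is an $n\times(\nu_m-1)$ standard normal matrix. In this representation,
$$B'B=n\,(\Pi\Gamma)_D(\Gamma'\Pi\Gamma)^{-1}(\Pi\Gamma)_D' .$$
By (A.2), $\Gamma'\Pi\Gamma=n\{I+\mathrm o(1)\}$ with conditional probability at least $1-n^{-2}$. The block $(\Pi\Gamma)_D$ is $\Pi_{DD}^{1/2}$ times a standard normal matrix. A second use of (A.2) proves (C.2).

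Since $q_m\in V_m$, it has the orthogonal decomposition
$$q_m=\Pi_{\cdot D}\Pi_{DD}^{-1}q_{m,D}+(1-q_{m,D}'\Pi_{DD}^{-1}q_{m,D})^{1/2}\,w_{m+1}.\tag{C.4}$$
As $u_{m+1}$ vanishes on $D$,
$$\{n(1-\rho_m^2)\}^{1/2}q_{m,D}=-\rho_ma_D,\qquad |q_{m,D}|^2=\frac{|a_D|^2}{n\kappa_m}\le\frac{C\nu}n .\tag{C.5}$$

Let $\{Z_i(0)\}$ be $u_0$ times an auxiliary $\chi_n$ variable. Let $\xi_m$ be $w_{m+1}$ times an auxiliary $\chi$ variable with $\dim V_m^+$ degrees of freedom, plus an auxiliary standard normal vector in $(V_m^+)^\perp$. The entries of that last vector in $S_{m+1}$ are independent of its other entries, so they can be taken from the array in step 1. Its other entries have variance at most $\ell$. With high probability, therefore,
$$|\sqrt n\,w_{m+1,i}-\xi_{m,i}|\le C\sqrt{\ell\log n}\qquad\text{for all }m<M,\ i\notin S_{m+1}.$$

Let $\Delta_m=\max_{i\notin S_m}|a_i^{(m)}-Z_i(t_m)|$. With high probability $\Delta_0\le C\sqrt{\ell\log n}$. While $\Delta_m\le1$ and $t_m\le c^3$, Lemma A.3(i) bounds the entries of $a_D$ by $4\sqrt{\log n}$. Lemma B.1, (C.1), (C.4) and (C.5) then give
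$$\Delta_{m+1}\le\rho_m\Delta_m+C\ell|D_m|\sqrt{\log n}+C(1-\rho_m^2)^{1/2}\sqrt{\ell\log n}.$$
There are at most $\nu$ steps, $\sum_{l<m}|D_l|\le\nu$, and
$$\sum_{l<m}(1-\rho_l^2)\prod_{l<j<m}\rho_j^2\le1 .$$
Iterating and applying the Cauchy–Schwarz inequality yields
$$\Delta_m\le C(\nu\ell+\sqrt{\nu\ell})\sqrt{\log n}\le C\nu n^{-1/2}\log n=\mathrm o(1/c).$$
This also preserves the condition $\Delta_m\le1$. Finally, $T_i^{(m)}=\{1+\mathrm O(\nu/n)\}a_i^{(m)}$ for $i\notin S_m$, since $1-\varsigma_m^2=\mathrm O(c^2\lambda/n)$. This gives the bound $\epsilon_n$.

4\. *The clock stays below $c^3$.* Suppose $t_m\le c^3$. The approximation just proved and Lemma A.3(ii) give $|D_l|\le2\lambda=\mathrm o(\nu)$ for $l\le m$. If $m<M$, then (C.2) and Lemma B.1 give the first relation in (5.2) up to step $m$. The second follows from Lemma A.3(i). Hence
$$t_{m+1}\le\sum_{l\le m}(e^{t_{l+1}-t_l}-1)\le2c^2/\delta<c^3 .$$
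Induction on $m$ completes the proof. ■

**Proof of Theorem 5.2.** Take $\sigma=1$ and run the expanding search with the batch rule. It suffices to show that, with high probability, $|T_i^{(m)}|>c$ for all $m\le M$ and $i\in S_m$.

1\. *No decision is close to a tie.* Let $U$ be normal with any mean and with variance at least $1/\nu$. The standard normal hazard rate is at most $C\sqrt{\log n}$ below $4\sqrt{\log n}$, and $\epsilon_n\sqrt{\nu\log n}\to0$. It follows that
$$\mathrm P\{||U|-c|\le2\epsilon_n\}\le C\epsilon_n\sqrt{\nu\log n}\ \mathrm P(|U|>c)+n^{-3}.\tag{C.6}$$

Given the past and $t_m$, the $Z_j(t_m)$ are independent normal variables. By (5.2), with high probability their conditional variance is at least $1/\nu$ for all $m\le M$.

Let $\mu_m$ be the conditional expected number of $j$ with $|Z_j(t_m)|>c$. If $\mu_m>4\lambda$, the actual number exceeds $2\lambda$ with conditional probability at least $1-e^{-\lambda/2}$. By Lemma A.3(ii), therefore, $\mu_m\le4\lambda$ for all $m\le M$ with high probability.

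Sum (C.6) over $j$ and over the steps at which these two predictable conditions hold. The total is at most
$$C\nu\lambda\epsilon_n\sqrt{\nu\log n}+\mathrm o(1)\le C\nu^{7/2}n^{-1/2}\log^{3/2}n+\mathrm o(1)\to0 .$$
By Theorem 5.1(i) and standard tail bounds, the following event $\mathcal E$ has high probability:

- $||T_j^{(m)}|-c|>\epsilon_n$ for all $m\le M$ and $j\notin S_m$;
- all diagonal entries of the projection on $F_0$ are at most $2\nu/n$;
- $|r_0|^2\le2\nu$ and $\max_j|\varepsilon_j|\le\log n$.

2\. *Perturbing one error.* Put $J=\nu^2\log n$. On $\mathcal E$, take $m\le M$ and $i\in S_m$, and shift $\varepsilon_i$ by at most $Jc\widehat\sigma_m$.

For $l<m$, the projection on $F_l$ is dominated by that on $F_0$. With $S_l$ held fixed, each entry of $r_l$ thus changes by at most $2Jc\widehat\sigma_m\nu/n$. Its length changes by at most $Jc\widehat\sigma_m\sqrt{2\nu/n}$. Moreover $|r_l|\ge|r_m|\ge\sqrt n\,\widehat\sigma_m/2$.

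Consequently each difference $|r_{l,j}|-c\widehat\sigma_l$ changes by at most $CJc^2(\nu/n)\widehat\sigma_l=\mathrm o(\epsilon_n)\widehat\sigma_l$. No decision before step $m$ changes, so $S_m$ is unchanged.

3\. *Readmission is unlikely.* Let $\mathcal B_{i,m}$ be the event that $m\le M$, $i\in S_m$ and $|T_i^{(m)}|\le c$. Condition on the regressors and all errors except $\varepsilon_i$.

Consider a set $S$ that occurs as $S_m$ for some value of $\varepsilon_i$ giving $\mathcal E\cap\mathcal B_{i,m}$. The estimates computed without $S$ do not involve $\varepsilon_i$. So all such values lie in an interval of length $2c\widehat\sigma_m$.

By step 2, one of these values is the centre of an interval $J$ times as long, throughout which step $m$ is reached with $S_m=S$. The longer intervals for different $S$ are therefore disjoint. Their lengths are at most $CJc\sqrt{\nu/n}\le1/\log n$, and their centres are at most $\log n$ in absolute value. The normal density thus varies by a bounded factor on each, and
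$$\mathrm P(\mathcal E\cap\mathcal B_{i,m})\le CJ^{-1}\,\mathrm P(m\le M,\ i\in S_m).$$
Summing over $i$ and $m\le\nu$ gives at most $C\nu^2/J\to0$. ■

## D Proofs of the results in §3 and §4

### D.1 Proofs of Theorems 3.1 and 3.2

By Theorem 5.2, it suffices to treat cases (a) and (b). Indeed, the arguments below use only the sets up to $S_{M+1}$, and $S_{M+1}=S_M$ makes Algorithm 2.1 constant from step $M$ on. We work on the events of Theorem 5.1 and Lemma A.3.

**Proof of Theorem 3.1(i).** Fix $t>t_\theta$, and choose $\eta>0$ so small that $\theta e^\eta H(t)<t$. Let
$$\mathcal A=\Big\{i:\sup_{u\le t/c^2}|Z_i(u)|>c-\eta/c\Big\}.$$
By Lemma A.3(iii), $|\mathcal A|=\{e^\eta H(t)+\mathrm{o_P}(1)\}\lambda$, which is $\mathrm{o_P}(\nu)$.

Suppose $m\le M$ and $t_m\le t/c^2$. Then $S_{m+1}\subset\mathcal A$ by (5.1). Either the search stops at step $m$, or $m<M$ and (5.2) gives
$$c^2t_{m+1}\le\{1+\mathrm{o_P}(1)\}\frac{c^4|\mathcal A|}\nu=\theta e^\eta H(t)+\mathrm{o_P}(1)<t .$$
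The error terms do not depend on $m$. By induction, with high probability the search stops at step $M$, with $t_M\le t/c^2$ and $K\le|\mathcal A|$. Thus $R^2=1-e^{-t_M}\to0$ in probability. Letting $\eta\downarrow0$ and $t\downarrow t_\theta$ gives the upper bound on $K$.

When the search stops, every item with $|Z_i(t_M)|>c+\eta/c$ has been selected. Lemma A.3(ii) gives $K/\lambda\ge e^{-\eta}-\mathrm{o_P}(1)$ for each $\eta>0$, which is the lower bound. ■

**Proof of Theorem 3.1(ii).**

1\. *Choice of constants.* Letting $\eta\downarrow0$ and then $h\downarrow0$ gives
$$h^{-1}I(s,\eta,h)\to\mathrm E(1-e^{W(s)})_+=2\Phi(\sqrt s/2)-1 .$$
As $s\downarrow0$, this is asymptotic to $\sqrt{s/(2\pi)}$. Since $\theta>2$, we can fix $s$, $h$ and $\eta$ such that
$$I(s,\eta,h)>I_0:=\frac{2h}\theta\sqrt{\frac s{2\pi}} .\tag{D.1}$$
Call a step $l<M$ *recent* if $t_l>t_M-s/c^2$. Let $Y$ be the number of items selected at recent steps that satisfy $c<|Z_i(t_M)|\le c+h/c$.

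2\. *Stopping forces $Y$ to be large.* Suppose no item is significant at step $M$. Consider an item whose path lies in $E(t_M)$. As $|Z_i(t_M)|>c+\eta/c$, it belongs to $S_M$ by (5.1). At the step $l$ when it was selected, $|Z_i(t_l)|>c-\eta/c$. By the definition of $E(t_M)$, that step is recent.

Lemma A.3(iv) is uniform in time, so it applies at $t_M$. On the event that the search stops at step $M$, therefore,
$$Y/\lambda\ge I(s,\eta,h)-\mathrm{o_P}(1).\tag{D.2}$$

3\. *The clock forces $Y$ to be small.* At a recent step, $t_{l+1}-t_l\le s/c^2\to0$. Also $Q_l\ge c^2|D_l|$ and $\nu_l\le\nu$. So (5.2) gives
$$|D_l|\le\{1+\mathrm o(1)\}\,\nu c^{-2}(t_{l+1}-t_l).\tag{D.3}$$

Condition as in Theorem 5.1(iii). For $i\in D_l$ with $l$ recent, $Z_i(t_M)$ is normal with variance $\{1+\mathrm o(1)\}(t_M-t_l)$. The set $\{z:c<|z|\le c+h/c\}$ consists of two intervals of length $h/c$, and one of them is at distance at least $c$ from the mean. Its conditional probability is thus at most
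$$\{1+\mathrm o(1)\}\,\frac{h/c}{\sqrt{2\pi(t_M-t_l)}} .$$
By (D.3), the conditional mean of $Y$ is at most $1+\mathrm o(1)$ times
$$\frac{\nu h}{c^3}\sum_{l\text{ recent}}\frac{t_{l+1}-t_l}{\sqrt{2\pi(t_M-t_l)}}\le\frac{\nu h}{c^3}\int_0^{s/c^2}\frac{du}{\sqrt{2\pi u}}=\frac{2\nu h}{c^4}\sqrt{\frac s{2\pi}}=\{1+\mathrm o(1)\}\lambda I_0 .$$
The comparison with the integral holds for any step lengths, because $u^{-1/2}$ is decreasing.

Conditionally, $Y$ is a sum of independent indicators, so its variance is at most its mean. As $\lambda\to\infty$, Chebyshev's inequality gives
$$Y/\lambda\le I_0+\mathrm{o_P}(1).\tag{D.4}$$

4\. *Conclusion.* By (D.1), (D.2) and (D.4), the probability that no item is significant at step $M$ tends to zero. Hence $|S_{M+1}|>(1-\delta)\nu$ with high probability. Since $\delta$ is arbitrary, $K/\nu\ge1-\mathrm{o_P}(1)$.

As $|D_M|\le2\lambda$, we also have $|S_M|\ge\nu/3$. Then (5.2) gives
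$$e^{t_M}\ge\sum_{l<M}(e^{t_{l+1}-t_l}-1)\ge\{1-\mathrm o(1)\}c^2/3 .$$
Thus $R^2\ge1-e^{-t_M}\to1$ in probability. ■

**Proof of Theorem 3.2.** Adding a new point to a finite set $A$ strictly increases $H(A)$. So for $\theta>0$, both $\tau_m$ and $G_m$ are strictly increasing.

Suppose that $m\le M$ with high probability, and that $c^2t_l\to\tau_l$ in probability for $l\le m$. This is true for $m=0$. By the batch rule and (5.1), for each $\eta>0$ and with high probability,
$$\Big\{i:\max_{l\le m}|Z_i(t_l)|>c+\eta/c\Big\}\subset S_{m+1}\subset\Big\{i:\max_{l\le m}|Z_i(t_l)|>c-\eta/c\Big\}.$$
Lemma A.3(iii) gives $|S_{m+1}|/\lambda\to G_m$ in probability.

It follows that $D_m\ne\emptyset$ and $|S_{m+1}|=\mathrm o(\nu)$ with high probability, so $m<M$. By (5.2) and $Q_l\ge c^2|D_l|$,
$$c^2t_{m+1}=\{1+\mathrm{o_P}(1)\}\,c^4|S_{m+1}|/\nu\xrightarrow{\mathrm P}\theta G_m=\tau_{m+1}.$$
This completes the induction. The second claim follows from $|r_m|^2/|r_0|^2=e^{-t_m}$. ■

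### D.2 Proof of Theorem 4.1

The first refit of Algorithm 2.1 is that of the batch rule, so Lemmas B.1 and B.2 apply with $m=0$.

1\. *The first count.* The vector $u_0$ is a standard normal vector divided by its length, and that length is $\sqrt n\{1+\mathrm{O_P}(n^{-1/2})\}$. Changing a cut-off by $\mathrm o(1/c)$ changes the expected number of normal exceedances by $\mathrm o(1)$. Hence $|S_1|$ converges in law to Poisson$(\lambda)$. Also, the quantities $c(|a_i^{(0)}|-c)$, $i\in S_1$, are bounded away from zero and infinity in probability.

If $S_1=\emptyset$, then $\widehat\sigma_1>\widehat\sigma_0$ and all later sets are empty. From now on condition on $S_1=D$, where $|D|=k\ge1$ is fixed.

2\. *The size of the refit.* By Lemma B.2, $L_0$ is uniform in $u_0^\perp$. So, given $u_0$, the matrix $B'B$ has the law of
$$n\,(I-u_{0,D}u_{0,D}')^{1/2}\,P\,(I-u_{0,D}u_{0,D}')^{1/2},$$
where $P$ is a $k\times k$ corner of a uniform projection of rank $\nu-1$ in dimension $n-1$. This law depends on $u_0$ only through $u_{0,D}$.

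The matrix $P$ has mean $\{(\nu-1)/(n-1)\}I$, and its entries have variance $\mathrm O(\nu/n^2)$. Hence
$$B'B=\nu\{I+\mathrm{O_P}(\nu^{-1/2})\},\qquad \kappa_0=\{1+\mathrm{o_P}(1)\}kc^2/\nu .$$

3\. *No readmission.* The prediction errors on $D$ are $\sqrt n$ times the regression coefficients of the $g_i$, $i\in D$. These coefficients are
$$|r_0|\,(a_Da_D'+B'B)^{-1}a_D=|r_0|\,(B'B)^{-1}a_D/(1+\kappa_0).$$
Since $|r_1|=|r_0|(1+\kappa_0)^{-1/2}$ and $1-\varsigma_1^2=\mathrm O(c^2/n)$, we obtain
$$T_i^{(1)}=a_i^{(0)}\,\frac n\nu\,\frac{1+\mathrm{O_P}(\nu^{-1/2})}{(1+\kappa_0)^{1/2}},\qquad i\in D .$$
The factor multiplying $a_i^{(0)}$ is at least $2-\mathrm{o_P}(1)$ when $\nu\le n/2$. It is at least $1-\mathrm{O_P}(n^{-1/2})$ otherwise. By step 1, $D\subset S_2$ with high probability.

4\. *New detections.* Let $\bar u$ be the restriction of $u_0$ to the complement of $D$, scaled to unit length. Lemma B.2 gives
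$$u_1=\bar\rho\,\bar u+(1-\bar\rho^2)^{1/2}w_1,\qquad \bar\rho^{-2}=(1+\kappa_0)(1-|u_{0,D}|^2),$$
with $w_1$ uniform among the unit vectors that vanish on $D$ and are orthogonal to $\bar u$. By step 2, $c^2(1-\bar\rho^2)\to\alpha k$ in probability.

Condition also on $u_{0,D}$ and $\kappa_0$. Then $(\bar u,u_1)$ is a uniformly rotated pair with inner product $\bar\rho$, conditioned on $\bar u$ having no exceedance.

Without this last condition, the entries of $\sqrt n(\bar u,u_1)$ can be coupled within $\mathrm{O_P}(\sqrt{\log n/n})$ to independent standard normal pairs $(U,U')$ with correlation $\bar\rho$. To see this, apply Gram–Schmidt to two independent standard normal vectors. The cut-offs for both vectors are $c+\mathrm o(1/c)$.

Conditioning on $U'=c+x/c$ and using dominated convergence gives
$$\gamma^{-1}\mathrm P(|U|\le c<|U'|)\to\int_0^\infty e^{-x}\,\mathrm P\{x+W(\alpha k)\le0\}\,dx=2\Phi(\sqrt{\alpha k}/2)-1,$$
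where $W(\infty)=-\infty$. The events $\{|U|>c\}$ and $\{|U|\le c<|U'|\}$ are disjoint. Their counts therefore converge to independent Poisson variables, and conditioning the first count to be zero leaves the limit of the second unchanged. This proves (i).

5\. *All iterations.* If $\nu/\log^2n\to\infty$, then $\alpha=0$. Steps 3 and 4 give $S_2=S_1$ with high probability, and the algorithm is constant from then on. This proves (ii) and the sufficiency in (iii).

Otherwise, there is a subsequence along which $c^4/\nu\to\alpha>0$. Along it, $n\widehat\gamma^{(1)}$ converges in law to $P_1+P_2$, whose mean exceeds $\lambda$. This proves the necessity. ■
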